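\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\QN}{\mathbb{Q}_N}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\MBT}{\mathcal{M}_{\mathrm{BT}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bOne}{\boldsymbol{1}}

\title{How Sparse Is Too Sparse? Inference for the Covariate-adjusted\\ Bradley-Terry Model with a Population of Opponents}
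\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on the strength of a player who faces a large population of rarely observed opponents. Strengths are $s$-smooth functions of $d$ covariates, and covariate shift is allowed. Two players of interest take part in $D$ contests each, and each of the other $K-2$ players in about $L$. When $L$ is at least a fixed power of $D$, we determine the minimax rate for the overall strength without assuming the Bradley-Terry (BT) model. For $s>d/2$ this yields an explicit critical population size. Above it, we construct Wald intervals as short as if every opponent's strength were known. Below it, the rate $D^{-1/2}$ is unattainable even if the BT model holds. In sparser graphs the BT assumption becomes decisive. Under it, any constant $L>0$ suffices to estimate the strength curve at the oracle rate $D^{-s/(2s+d)}$, up to a subpolynomial factor, even when the two players lie in different components of the comparison graph. Without it, and with polynomially many opponents, no polynomial rate is possible when $L=o(\log D)$.
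\end{abstract}

\section{Introduction}\label{sec:intro}

The Bradley-Terry (BT) model \citep{bt} describes a contest through the difference between the strengths of the two players. In applications such as the evaluation of large language models, strength depends on the context of the contest, and the contexts of interest need not be distributed as those in the data. \citet{lili} let each strength be a nonparametric function of covariates. They defined the overall strength by projecting the winning probabilities onto this model and averaging over a target distribution, and they obtained efficient one-step estimators for a fixed number of players. They closed with an open problem. Suppose that the players of interest meet a growing number of opponents drawn from a population. Can one construct confidence intervals whose length is governed by the degree of the players of interest, and how sparse may the comparison graph be?

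Inference with many players is well developed when strengths are constant \citep{simons,gao} or linear in covariates \citep{fan}. For general graphs, \citet{han} establish consistency of the maximum likelihood estimator when the Laplacian spectral gap grows faster than the squared logarithm of the number of players. Closest to our setting, \citet{zhang} give efficient debiased estimators for nonparametric strengths on growing connected graphs, and \citet{frauen} treat general nonparametric ranking scores. These estimators correct bias to first order and need accurate estimates of the nuisance functions. An opponent seen $L$ times has an $s$-smooth strength that cannot be learned faster than $L^{-s/(2s+d)}$. A quadratic remainder is therefore negligible against $D^{-1/2}$ only if $L\gg D^{1/2+d/(4s)}$, however many opponents there are. This excludes the natural situation in which a few players are evaluated heavily and the rest only occasionally.

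A separate literature removes higher-order bias, for integral functionals \citep{br,bm,kp,tchetgen}, for general smooth functionals \citep{robins,kl,chang,cs}, and for finite-dimensional incidental parameters \citep{bjw}. We borrow from it the Taylor expansion with independent blocks of data and the truncation of multiresolution products, which goes back to \citet{smolyak}. Our lower bounds use moment matching as in \citet{lns}. The new features here are that every opponent carries an infinite-dimensional incidental parameter, that these parameters are coupled through the projection, and that every outcome involves two of them.

In this work, we resolve the problem of \citet{lili}. We make three contributions. First, for $L$ at least a fixed power of $D$, we find the minimax rate for their estimand, with neither the BT assumption nor smoothness of the covariate densities. Second, for $s>d/2$ we show that the rate $D^{-1/2}$ is attainable if and only if the number of players is at least of order
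\begin{equation}\label{eq:Kstar}
K^*=\max_{j\ge1}\; L^{-j}\,D^{\,1+\frac{(j-1)d}{2js}},
\end{equation}
whether or not the BT model is assumed, and we give efficient Wald intervals when $K\gg K^*$. For example, when $s=d$ and $K=D$, each opponent needs $L\gg D^{1/8}$ contests, compared with $D^{3/4}$ above. Finally, we show that under the BT model the opponents' degree need not grow at all for intervals to shrink polynomially in $D$, and that the graph need not be connected. Without the BT model this fails.

\section{Problem formulation and estimand of interest}\label{sec:model}

\subsection{Sampling with a population of opponents}

There are $K\ge4$ players. Players 1 and 2 are of interest, and we call the others \emph{opponents}. The source sample consists of $N$ i.i.d.\ units $(X_i,A_i,Y_i)$. The context $X\in[0,1]^d$ has density $p$. Independently of $X$, the pair $A$ equals $(k,l)$, $k<l$, with known probability
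\begin{equation}\label{eq:design}
\pi_{kl}=\pi_{lk}=\frac{1}{N(K-1)}\times\begin{cases}D,&k\le2,\\ L,&k\ge3.\end{cases}
\end{equation}
With the remaining probability, if any, the context is recorded and no contest takes place. Given $A=(k,l)$ and $X=x$, player $k$ wins ($Y=1$) with probability $m_{kl}(x)=1-m_{lk}(x)$. We also observe an independent sample of $N$ contexts from a target distribution $Q$ with density $q$. We write $\QN$ for their empirical measure and $w=q/p$. Neither density is known.

Throughout, $D\ge3$ and
\[
L_0\le L\le D\le KL
\]
for an arbitrary constant $L_0>0$. Each player of interest then has expected degree $D$, each opponent has expected degree in $[L,3L]$, and $N\ge\max(D,KL/2)$. When every source unit is a contest, this is the data fusion setting of \citet{lili}. Setting $n_1=n_2=D$ and $n_k=L$ for $k\ge3$, we have $N(K-1)\pi_{kl}\ge n_k$.

\begin{remark}
Any design with known propensities $\pi_{kl}(x)\ge\pi_{kl}$ reduces to \eqref{eq:design} by discarding contests at random. Our risk upper bounds therefore apply to such designs as well.
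\end{remark}

\subsection{Estimand of interest and statistical models}

\paragraph{Estimand of interest.} Let $\sigma$ be the sigmoid function. With equal weights on all pairs, the Kullback-Leibler projection of \citet{lili} is the solution $\theta^*(x)$, with $\theta_1^*(x)=0$, of
\begin{equation}\label{eq:proj}
\frac1{K-1}\sum_{l\ne k}\sigma\{\theta_k^*(x)-\theta_l^*(x)\}=b_k(x):=\frac1{K-1}\sum_{l\ne k}m_{kl}(x),\qquad 1\le k\le K.
\end{equation}
Our estimand is their overall strength of player 2 relative to player 1, $\phi=\EE_Q[\theta_2^*(X)]$.

\paragraph{Statistical models.} Fix $s>0$ and $B\ge2$, and put $\alpha=s/d$. Let $\mathcal H$ be the H\"older ball of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, with those of the top order being $(s+1-\lceil s\rceil)$-H\"older with constant $B$.

\begin{assumption}\label{as:main}
(a) Overlap: $1/B\le p\le B$ and $q\le B$; (b) bounded strengths: for every $x$, \eqref{eq:proj} has a solution with $\max_{k,l}|\theta^*_k(x)-\theta^*_l(x)|\le B$; and (c) smoothness: $b_k\in\mathcal H$ for all $k$.
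\end{assumption}

Let $\calM$ be the model defined by Assumption~\ref{as:main}. It allows intransitive preferences. The \emph{conditional BT model} $\MBT\subset\calM$ further requires $m_{kl}=\sigma(\theta^*_k-\theta^*_l)\in\mathcal H$. The minimax risk is
\[
\calR(\calM)=\inf_{\widehat\phi}\sup_{\calM}\{\EE(\widehat\phi-\phi)^2\}^{1/2},
\]
and likewise for $\MBT$. Our upper bounds hold for every fixed list of opponents, and hence for opponents drawn from any population.

Several results assume $D\le L^\kappa$, where $\kappa\ge1$ is fixed but arbitrarily large. The letters $c$ and $C$ denote positive constants that depend only on $s,d,B,L_0,\kappa$ and on fixed orders of derivatives or moments. The coordinate vectors of $\mathbb R^K$ are $e_1,\dots,e_K$.

\section{Higher-order estimation based on average winning probabilities}\label{sec:est}

By \eqref{eq:proj}, the projection depends on the winning probabilities only through $b=(b_1,\dots,b_K)$. We first extend this dependence to all of $\mathbb R^K$. Let $c_0=\sigma'(B+1)$. Fix a smooth function $g$ that equals $\sigma$ on $[-B,B]$, satisfies $g(t)+g(-t)=1$ and $c_0\le g'\le1/4$, and has bounded derivatives of every order. Define
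\[
F_k(\theta)=\frac1{K-1}\sum_{l\ne k}g(\theta_k-\theta_l)+\frac{c_0}{K}\sum_l\theta_l .
\]
For $\bk=(k_1,\dots,k_j)$, write $\partial_{\bk}=\partial_{k_1}\cdots\partial_{k_j}$.

\begin{proposition}[Influence of individual players]\label{prop:inverse}
The map $F$ has a smooth inverse $\Theta:\mathbb R^K\to\mathbb R^K$. Under Assumption~\ref{as:main}, $\theta_k^*(x)=\Theta_k(b(x))-\Theta_1(b(x))$. For every $j\ge1$, $\bk$ and $a$,
\[
\sup_{\mathbb R^K}|\partial_{\bk}\Theta_a|\le C_jK^{-|\{k_1,\dots,k_j\}\setminus\{a\}|}.
\]
\end{proposition}

Thus $\phi=\EE_Q[T(b(X))]$ with $T=\Theta_2-\Theta_1$, and each distinct opponent in a derivative of $T$ costs a factor $1/K$. Noise in the opponents' records averages out over the population. Bias does not, and must be removed to high order.

\paragraph{Smoothers.} A \emph{level} is a number $M\in\{1,2^d,4^d,\dots\}$, identified with the partition of $[0,1]^d$ into $M$ equal cubes. On a cube $\calC$, let $\psi$ be a basis of the polynomials of degree less than $s$, orthonormal under the uniform distribution on $\calC$, with first entry 1. For a block $\calI$ of source units and $x\in\calC$, the least squares weights are
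\[
W_M(x,X_i)=\frac{M}{|\calI|}\psi(x)^\top\widehat\Sigma^{-1}\psi(X_i)I\{X_i\in\calC\},\qquad
\widehat\Sigma=\frac{M}{|\calI|}\sum_{i\in\calI:X_i\in\calC}\psi(X_i)\psi(X_i)^\top .
\]
These weights pool the contexts of all players. They remain stable on cubes in which a typical opponent has no contest.

Let $M_*$ be the largest level not exceeding $N/\log^2N$. Let $\calE$ be the event that, for every block used and every cube of level $M\le M_*$, the eigenvalues of $\widehat\Sigma$ lie in $[1/(2B),2B]$ and $\QN(\calC)\le2B/M$. All estimators are set to zero off $\calE$, or when $D$ is too small for them to be defined.

\paragraph{The estimator.} Suppose $D\le L^\kappa$. Fix $J\ge2$ with $(J+1)\alpha/(2\alpha+1)>\kappa/2$, and let $M_0$ be the largest level not exceeding $L^{1/(2\alpha+1)}$. Split the source sample into halves $\calI_0$ and $\calI'$, and split $\calI'$ into equal blocks $\calI_1,\dots,\calI_J$, up to rounding. Put $Z_i=e_k/\{(K-1)\pi_{kl}\}$ if $k$ beats $l$ in unit $i$, and $Z_i=0$ if there is no contest. Then $\EE[Z_i|X_i]=b(X_i)$. Define
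\[
\widehat b^{(t)}_M(x)=\sum_{i\in\calI_t}W_M(x,X_i)Z_i,\qquad \widetilde b=\widehat b^{(0)}_{M_0}.
\]

For the first-order correction, let $\widetilde m_{kl}=\sigma\{\Theta_k(\widetilde b)-\Theta_l(\widetilde b)\}$ and $\bar b_k=(K-1)^{-1}\sum_{l\ne k}\widetilde m_{kl}$. Set
\[
\widetilde R_i=\frac{(e_k-e_l)\{Y_i-\widetilde m_{kl}(X_i)\}}{(K-1)\pi_{kl}}\quad\text{if }A_i=(k,l),
\]
and $\widetilde R_i=0$ if there is no contest. The correction is
\[
U_1=\QN\big[\nabla T(\widetilde b)^\top(b^\dagger-\widetilde b)\big],\qquad
b^\dagger(x)=\sum_{i\in\calI'}W_{M_*}(x,X_i)\{\bar b(X_i)+\widetilde R_i\}.
\]

For the higher orders, define $\widehat\Delta^{(t)}_{M_0}=\widehat b^{(t)}_{M_0}-\widetilde b$, and $\widehat\Delta^{(t)}_M=\widehat b^{(t)}_M-\widehat b^{(t)}_{M/2^d}$ for $M_0<M\le M_*$. For a tuple $\bM=(M_1,\dots,M_j)$ of levels in $[M_0,M_*]$ and a nonempty $S\subseteq\{1,\dots,j\}$, let
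\[
U_{\bM}=\QN\Big[\nabla^jT(\widetilde b)\big[\widehat\Delta^{(1)}_{M_1},\dots,\widehat\Delta^{(j)}_{M_j}\big]\Big],\qquad
v_S^2=\frac{\prod_{t\in S}M_t}{\Lambda_{|S|}\max_{t\in S}M_t},\qquad \Lambda_u=\min(D^u,KL^u).
\]
We call $\bM$ \emph{admissible} if $v_S\le\prod_{t\in S}M_t^{-\alpha}$ for every such $S$. This says that the noise in $U_{\bM}$ is no larger than the bias it can remove. Let
\[
\check\phi=\QN[T(\widetilde b)]+U_1+\sum_{j=2}^J\frac1{j!}\sum_{\text{admissible }(M_1,\dots,M_j)}U_{\bM}.
\]
Our estimator $\widehat\phi$ averages $\check\phi$ with its counterpart in which the two halves are exchanged, and truncates the result to $[-2B,2B]$. For $i\in\calI'$, put
\[
\omega_i=\QN[W_{M_*}(\cdot,X_i)\nabla T(\widetilde b)],\qquad\widehat\zeta_i=\omega_i^\top\widetilde R_i/2,
\]
and define $\widehat\zeta_i$ symmetrically for $i\in\calI_0$. The variance estimator is $\widehat V=D\sum_{i=1}^N\widehat\zeta_i^2$. No estimate of the density ratio is needed.

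\section{Estimation under correctly specified conditional BT model}\label{sec:chain}

When $L$ is bounded, no opponent's strength can be estimated consistently, so there is no pilot to expand around. Under the BT model we can use chains of wins and chains of losses instead.

Let $\Omega=\{\vartheta\in[-B,B]^K:\vartheta_1=0\}$. For $\vartheta\in\Omega$, let $\Pi$ be the $K\times K$ matrix with entries $\sigma(\vartheta_k-\vartheta_l)/K$, diagonal included. For $a=1,2$, define
\[
c^+_{a,j}(\vartheta)=e_a^\top\Pi^j\bOne,\qquad c^-_{a,j}(\vartheta)=e_a^\top(\Pi^\top)^j\bOne .
\]
Here $c^+_{a,j}$ is the probability that player $a$ beats a random player, who beats another random player, and so on for $j$ steps. As $j\to\infty$, the ratio $c^+_{a,j}/c^-_{a,j}$ tends to the power-weakness ratio of \citet{ram}, which under the BT model is proportional to $e^{\vartheta_a}$.

Taking this limit directly needs chains of length of order $\log(1/\epsilon)$ for accuracy $\epsilon$, which is too long in a sparse graph. The next result shows that length $\sqrt{\log(1/\epsilon)}$ is enough, uniformly in $K$.

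\begin{proposition}[Short chains determine the strength]\label{prop:chain}
Let $\rho=\tanh(B/2)$ and $\ell\ge2$. Suppose $\vartheta,\vartheta'\in\Omega$ satisfy $|c^\pm_{a,j}(\vartheta)-c^\pm_{a,j}(\vartheta')|\le\epsilon$ for both signs, $a=1,2$ and $1\le j\le2\ell$. Then
\[
|\vartheta_2-\vartheta_2'|\le C^\ell\big(\epsilon+\rho^{\ell^2}\big).
\]
\end{proposition}

Let $\ell\ge2$ be the smallest integer with $\rho^{\ell^2}\le1/D$, so that $\ell\asymp\sqrt{\log D}$. Split the source sample into $2\ell$ equal blocks. To unit $i$ attach the matrix
\[
\mathsf Z_i=\frac{I_K}{2K}+\frac{e_ke_l^\top}{K\pi_{kl}}\quad\text{if $k$ beats $l$},
\]
omitting the second term if there is no contest. In $\MBT$, $\EE[\mathsf Z_i|X_i]$ is the matrix $\Pi$ of $\theta^*(X_i)$. Let $\widehat\Pi^{(t)}_M(x)=\sum_{i}W_M(x,X_i)\mathsf Z_i$, computed on block $t$. Its increments are $\widehat H^{(t)}_1=\widehat\Pi^{(t)}_1$ and $\widehat H^{(t)}_M=\widehat\Pi^{(t)}_M-\widehat\Pi^{(t)}_{M/2^d}$. With $M^\circ$ the largest level not exceeding $D^{1/(2\alpha+1)}$, set
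\[
\widehat c^{\,+}_{a,j}(x)=\sum_{M_1\cdots M_j\le M^\circ}e_a^\top\widehat H^{(1)}_{M_1}(x)\cdots\widehat H^{(j)}_{M_j}(x)\bOne ,
\]
and define $\widehat c^{\,-}_{a,j}$ by transposing each factor. Finally, let $\widehat\theta(x)$ be a measurable minimizer over $\vartheta\in\Omega$ of $\max_{\pm,a,\,j\le2\ell}|\widehat c^{\,\pm}_{a,j}(x)-c^\pm_{a,j}(\vartheta)|$, and let $\widehat\phi_{cond}=\QN[\widehat\theta_2]$.

\section{Theoretical guarantees}\label{sec:theory}

We state the results here and defer all proofs to the appendix. Define
\[
r=D^{-1/2}+D^{-\frac{4s}{4s+d}}+\sup_{j\ge2}\,(KL^j)^{-\frac{js}{2js+(j-1)d}} .
\]

\begin{theorem}[\textit{Minimax rate for $\phi$}]\label{thm:rate}
Suppose $D\le L^\kappa$. Then
\[
c\,r\le\calR(\calM)\le\sup_{\calM}\{\EE(\widehat\phi-\phi)^2\}^{1/2}\le C\big\{r+(N/\log^2N)^{-s/d}\big\}.
\]
Moreover, $\calR(\calM)\ge c_\eta N^{-s/d-\eta}$ for every $\eta>0$.
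\end{theorem}

Hence $\calR(\calM)\asymp r$ when $s>d/2$, and also for every $s$ when unlabeled contexts are plentiful. In the remaining cases the bounds agree up to a subpolynomial factor. The first two terms of $r$ form the classical rate for a smooth integral functional \citep{br,bm}. The last term is the price of the unknown opponents. Its $j$-th member is the accuracy with which one can learn the $j$-th moment of their local fluctuations in strength, which requires one opponent to play $j$ times in nearby contexts.

For the next result, let
\[
I_a(x)=\frac1{K-1}\sum_{l\ne a}\sigma'\{\theta_a^*(x)-\theta_l^*(x)\},\qquad
V=\EE\Big[w(X)^2\sum_{a=1}^2\frac{\sum_{l\ne a}\varsigma_{al}(X)}{(K-1)I_a(X)^2}\Big],
\]
where $X\sim p$ and $\varsigma_{kl}(x)=\varsigma_{lk}(x)=\EE[\{Y-\sigma(\theta_k^*(x)-\theta_l^*(x))\}^2\mid A=(k,l),X=x]$.

\begin{theorem}[\textit{Efficient inference above the threshold}]\label{thm:clt}
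Let $s>d/4$. Consider any sequence of distributions in $\calM$ with fixed $p$ and $q$, along which $D\to\infty$, $D\le L^\kappa$ and $K/K^*\to\infty$. Suppose $\sqrt D\,(N/\log^2N)^{-s/d}\to0$, which is automatic when $s>d/2$. Then $c\le V\le C$, $\widehat V/V\to_p1$, and
\[
\sqrt{D/\widehat V}\,(\widehat\phi-\phi)\to_d\mathrm N(0,1).
\]
\end{theorem}

\begin{remark}
In $\MBT$ we have $V=\EE[w^2(1/I_1+1/I_2)]$, and this is the information bound even when all opponents' strengths are known. Indeed, perturb the strengths of players 1 and 2 by $-\varepsilon w/I_1$ and $\varepsilon w/I_2$. The derivative of $\phi$ in $\varepsilon$ is $V$ and the Fisher information is $D\{V+O(1/K)\}$, so the Cram\'er-Rao bound is $\{1+o(1)\}V/D$. Smooth approximations of $w$ approach the same bound.
\end{remark}

One might hope that assuming the BT model lowers the threshold. It does not.

\begin{theorem}[\textit{Impossibility below the threshold under conditional BT}]\label{thm:imp}
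Let $s\ge d/2$ and $D\to\infty$. If $KL^j=o(D^{1+(j-1)d/(2js)})$ for some fixed $j\ge2$, then
\[
\sqrt D\,\calR(\MBT)\to\infty .
\]
In particular, this holds if $D\le L^\kappa$ and $K/K^*\to0$. The conclusion persists when the opponents are i.i.d.\ draws from an unknown population.
\end{theorem}

For $s>d/2$ and $D\le L^\kappa$, Theorems~\ref{thm:rate} and \ref{thm:imp} show that in either model the rate $D^{-1/2}$ is attainable exactly when $K/K^*$ stays away from zero. If $L=D^\gamma$, the maximum in \eqref{eq:Kstar} is attained at $j$ when
\[
\frac{d}{2sj(j+1)}\le\gamma\le\frac{d}{2sj(j-1)},
\]
so the boundary has infinitely many pieces. For $s=d$, the critical $L$ is $D^{1/8}$ when $K=D$ and $D^{1/32}$ when $K=D^{5/4}$. In general, any positive power of $D$ suffices once $K\ge D^{1+d/(2s)}$. We now turn to sparser graphs, where the two models separate.

\begin{theorem}[\textit{Constantly many contests per opponent}]\label{thm:sparse}
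(a) For all $L\ge L_0$ and $K\ge D/L$,
\[
\sup_{\MBT}\Big[\sup_x\big\{\EE(\widehat\theta_2(x)-\theta_2^*(x))^2\big\}^{1/2}+\big\{\EE(\widehat\phi_{cond}-\phi)^2\big\}^{1/2}\Big]
\le D^{-\frac{s}{2s+d}}\,e^{C\sqrt{\log D}\,\log\log D}.
\]
(b) If $K\to\infty$ and $L=o(\log K)$, then $\calR(\calM)\ge K^{-o(1)}$.
\end{theorem}

By Markov's inequality, part (a) yields uniformly valid confidence intervals of length $D^{-s/(2s+d)+o(1)}$. For the curve $\theta_2^*(x)$ this exponent is optimal. If all other strengths were known, one would still face a binary regression with $D$ observations, whose pointwise minimax rate is $D^{-s/(2s+d)}$ \citep{stone}. Part (b) shows that, with polynomially many opponents, no polynomial rate survives the removal of the BT assumption. A related polynomial-approximation obstruction appears for heterogeneous raters in \citet{aiyer}.

\begin{remark}
Part (a) does not require a connected graph. If $L<1$ is fixed, the expected number of paths joining players 1 and 2 is $O(D^2/K)$. For $K\gg D^2$ the two players therefore lie in different components with probability tending to one. They can still be compared because they draw opponents from the same population.
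\end{remark}

\section{Discussion and conclusion}

We have determined how much information about the opponents is needed to evaluate a player nonparametrically. Efficient inference depends on a trade-off between the number of opponents and their degree, given by \eqref{eq:Kstar}. Polynomially shrinking intervals need only constant degree under the conditional BT model, and at least logarithmic degree without it.

Some questions remain. Theorems~\ref{thm:rate} and \ref{thm:clt} require $L$ to be at least a fixed power of $D$, and Theorem~\ref{thm:imp} requires $s\ge d/2$. Below the threshold, we have not determined the exact rate for $\phi$ in $\MBT$; the optimality in Theorem~\ref{thm:sparse}(a) concerns the curve. Our estimators use $s$, $B$ and the sampling probabilities, and the final step in Section~\ref{sec:chain} is a nonconvex fit. Adaptive and computationally convenient versions would be useful.

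\appendix

\section{Proofs of results in Sections~\ref{sec:est} and \ref{sec:chain}}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
The Jacobian $F'$ is symmetric, its off-diagonal entries lie in $[-1/K,0]$, and its rows sum to $c_0$. It is thus $c_0I_K$ plus a graph Laplacian. Hence $F$ is the gradient of a strongly convex function and is a diffeomorphism. Also, $(F')^{-1}$ has nonnegative entries and column sums $1/c_0$. By \eqref{eq:proj}, $F$ maps the centered version of $\theta^*(x)$ to $b(x)$, which gives the stated identity.

For a nonempty set $S$ of at most $j$ players, call a vector $u$ \emph{$S$-small} if $|u_a|\le CK^{-|S\setminus\{a\}|}$ for all $a$. Such a vector has $\sum_a|u_a|\le CK^{1-|S|}$, and so does $v=(F')^{-1}u$. Row $a$ of $F'v=u$ gives $c_0|v_a|\le|u_a|+K^{-1}\sum_l|v_l|$. Thus $(F')^{-1}$ preserves $S$-smallness.

Let $S=\{k_1,\dots,k_j\}$. We show by induction on $j$ that $\partial_{\bk}\Theta$ is $S$-small. For $j=1$, $F'\partial_k\Theta=e_k$ is $\{k\}$-small. For $j\ge2$, differentiating $F(\Theta(b))=b$ gives
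\[
(F'\partial_{\bk}\Theta)_a=-\frac1{K-1}\sum_{l\ne a}\sum_{\mathcal P}g^{(|\mathcal P|)}(\Theta_a-\Theta_l)\prod_{\bk'\in\mathcal P}\partial_{\bk'}(\Theta_a-\Theta_l),
\]
where $\mathcal P$ ranges over partitions of $\bk$ into at least two parts. By induction, each product is at most $CK^{-|S\setminus\{a,l\}|}$ in absolute value. This equals $CK^{-|S\setminus\{a\}|}$, except for at most $j$ values of $l$, where it is $K$ times larger. The average over $l$ is therefore $S$-small.
\end{proof}

We record some consequences. Let $\nu(\bk)$ be the number of distinct opponents in $\bk$, and let $\bk_S$ be the subtuple in positions $S$. Summing over one index at a time,
\begin{equation}\label{eq:T}
|\partial_{\bk}T|\le CK^{-\nu(\bk)},\qquad \sum_{\bk_{S^c}}K^{-\nu(\bk)}\le CK^{-\nu(\bk_S)}.
\end{equation}
By H\"older's inequality, for any random vectors $y,u^{(1)},\dots,u^{(j)}$,
\begin{equation}\label{eq:multi}
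\big\|\nabla^jT(y)[u^{(1)},\dots,u^{(j)}]\big\|_{L^2}\le C\prod_{t=1}^j\max_k\|u_k^{(t)}\|_{L^{2j}}.
\end{equation}
Finally, any vector $b$ of average winning probabilities has $\sum_kb_k=K/2$, which forces $\sum_k\Theta_k(b)=0$. So if $\Theta(b)$ has range at most $B$, then it solves \eqref{eq:proj} up to a shift.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $E=\operatorname{diag}(e^{\vartheta_k/2})$ and $t_k=\tanh(\vartheta_k/2)\in[-\rho,\rho]$. Then $\Pi=EGE^{-1}$ and $\Pi^\top=E^{-1}GE$, where
\[
G_{kl}=\frac1{2K\cosh\{(\vartheta_k-\vartheta_l)/2\}}=\frac{\sqrt{(1-t_k^2)(1-t_l^2)}}{2K}\sum_{i\ge0}(t_kt_l)^i .
\]
Thus $G$ is a sum of positive semidefinite matrices of rank one. After the first $u$ are removed, the remainder has trace $(2K)^{-1}\sum_kt_k^{2u}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $G$, padded with zeros, therefore satisfy
\begin{equation}\label{eq:eig}
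0\le\lambda_{u+1}\le\rho^{2u}.
\end{equation}
Let $f_1,f_2,\dots$ be orthonormal eigenvectors. All entries of $G$ lie in $[c/K,1/(2K)]$. Hence $c\le\lambda_1\le1/2$, and the positive Perron vector $f_1$ has all entries of order $K^{-1/2}$. The stochastic matrix with entries $G_{kl}f_{1l}/(\lambda_1f_{1k})$ has all entries at least $c/K$. Doeblin's bound then gives $\lambda_1-\lambda_2\ge c$.

For $j\ge1$ we have
\[
c^\pm_{a,j}=\sum_u\gamma^\pm_{a,u}\lambda_u^{j-1},\qquad
\gamma^\pm_{a,u}=e^{\pm\vartheta_a/2}(e_a^\top Gf_u)(f_u^\top E^{\mp1}\bOne).
\]
The Euclidean norm of $Ge_a$ is at most $K^{-1/2}$, so Cauchy-Schwarz gives $\sum_u|\gamma^\pm_{a,u}|\le C$. Moreover, $\gamma^\pm_{a,1}\ge c$ and
\begin{equation}\label{eq:ratio}
e^{\vartheta_2}=\frac{\gamma^+_{2,1}\,\gamma^-_{1,1}}{\gamma^-_{2,1}\,\gamma^+_{1,1}} .
\end{equation}

We isolate the leading coefficients with an annihilating polynomial, as in Prony's method. Let primes refer to $\vartheta'$, and assume without loss of generality that $\lambda_1\ge\lambda_1'$. Put
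\[
P(y)=\prod_{u=2}^\ell(y-\lambda_u)(y-\lambda_u').
\]
The absolute values of its coefficients sum to at most $4^\ell$, it is $2\ell$-Lipschitz on $[0,1]$, and $P(\lambda_1)\ge c^\ell$. It vanishes at $\lambda_u$ and $\lambda'_u$ for $2\le u\le\ell$. For $u>\ell$, \eqref{eq:eig} gives $|P(\lambda_u)|\le\lambda_2\cdots\lambda_\ell\le\rho^{\ell(\ell-1)}$, and the same bound holds for $|P(\lambda_u')|$.

Fix $a$ and a sign, and write $\gamma=\gamma^\pm_{a,1}$. Form the linear combinations of $c^\pm_{a,1},\dots,c^\pm_{a,2\ell}$ with the coefficients of $P(y)$ and of $yP(y)$. This yields
\[
\big|\gamma P(\lambda_1)\lambda_1^i-\gamma'P(\lambda_1')(\lambda_1')^i\big|\le\epsilon':=4^\ell\epsilon+C\rho^{\ell(\ell-1)},\qquad i=0,1.
\]
Eliminating $\gamma'P(\lambda_1')$ gives $\gamma P(\lambda_1)(\lambda_1-\lambda_1')\le2\epsilon'$, so $\lambda_1-\lambda_1'\le C^\ell\epsilon'$. The case $i=0$ and the Lipschitz bound now give $|\gamma-\gamma'|\le C^\ell\epsilon'$. The result follows from \eqref{eq:ratio}.
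\end{proof}

\section{Proofs of the upper bounds}

All estimators are bounded, so we may assume that $D$ exceeds a large constant.

\begin{lemma}\label{lem:smooth}
For both estimators, $\Pr(\calE^c)\le C/N$. On $\calE$, for $M\le M_*$ and $f\in\mathcal H$,
\[
|W_M(x,X_i)|\le \frac{CM}{|\calI|},\qquad\sum_{i\in\calI}|W_M(x,X_i)|\le C,\qquad
\Big|\sum_{i\in\calI}W_M(x,X_i)f(X_i)-f(x)\Big|\le CM^{-\alpha}.
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\EE\widehat\Sigma$ lie in $[1/B,B]$, and $Q(\calC)\le B/M$. Every block has $|\calI|/M\ge c\log^{3/2}N$. Bernstein's inequality, applied entrywise, bounds each failure probability by $C\exp(-c\log^{3/2}N)$. A union bound gives the first claim.

On $\calE$, the first diagonal entry of $\widehat\Sigma$ shows that a cube contains at most $2B|\calI|/M$ points of the block. Since $\psi$ is bounded, the two bounds on the weights follow. The weights reproduce polynomials of degree less than $s$, so a Taylor expansion of $f$ at $x$ gives the last bound.
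\end{proof}

The event $\calE^c$ contributes $O(N^{-1/2})$ to every risk, as does $(\QN-Q)\theta_2^*$. Unless stated otherwise, the rest of this appendix is conditional on all source and target contexts, on the event $\calE$. We write $\|\cdot\|$ for the conditional $L^2$ norm.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $\calF$ be generated by all contexts and the data in $\calI_0$. Put $\delta_0=M_0^{-\alpha}$. By the choice of $J$ and $D\le L^\kappa$, we have $\delta_0^{J+1}=o(D^{-1/2})$ and $\delta_0\log D\to0$.

\paragraph{Step 1: expansion.} Only one coordinate of $Z_i$ and two coordinates of $\widetilde R_i$ can be nonzero. Hence, for every vector $y$,
\begin{equation}\label{eq:cov}
\EE(y^\top Z_i)^2\le N\sum_k\frac{y_k^2}{n_k},\qquad
\EE[(y^\top\widetilde R_i)^2|\calF]\le2N\sum_k\frac{y_k^2}{n_k}\quad(i\in\calI').
\end{equation}
The summands of $\widetilde b_k(x)$, and the sum of their variances, are at most $CM_0/L\le C\delta_0^2$. Let $\Delta^{(t)}_M=\EE[\widehat\Delta^{(t)}_M|\calF]$. Rosenthal's inequality and Lemma~\ref{lem:smooth} give, for each fixed $u$ and all $k$ and $x$,
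\begin{equation}\label{eq:pilot}
\|\widetilde b_k(x)-b_k(x)\|_{L^u}\le C\delta_0,\qquad\|\Delta^{(t)}_{M,k}(x)\|_{L^u}\le CM^{-\alpha}.
\end{equation}

The increments telescope, so $\sum_M\Delta^{(t)}_M=b-\widetilde b+O(M_*^{-\alpha})$ in each coordinate. The blocks are independent given $\calF$. By \eqref{eq:multi}, the sum of $\EE[U_{\bM}|\calF]$ over \emph{all} tuples of length $j$ is therefore within $CM_*^{-\alpha}$, in norm, of $\QN\nabla^jT(\widetilde b)[b-\widetilde b,\dots,b-\widetilde b]$. The same holds for $\EE[U_1|\calF]$ with $j=1$, because $\EE[\widetilde R_i|\calF]=b(X_i)-\bar b(X_i)$.

By \eqref{eq:multi} and \eqref{eq:pilot}, the Taylor expansion of $T(b)$ around $\widetilde b$ to order $J$ has a remainder of norm at most $C\delta_0^{J+1}$. Thus
\begin{equation}\label{eq:decomp}
\check\phi-\QN\theta_2^*=U_1-\EE[U_1|\calF]+\mathrm{Rem},\qquad
\|\mathrm{Rem}\|\le C\Big(\delta_0^{J+1}+M_*^{-\alpha}+\sum_{j=2}^J\sum_{\bM}\varepsilon_{\bM}\Big).
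\end{equation}
Here $\varepsilon_{\bM}=\|U_{\bM}-\EE[U_{\bM}|\calF]\|$ if $\bM$ is admissible. Otherwise, $\varepsilon_{\bM}=\|\EE[U_{\bM}|\calF]\|\le C\prod_tM_t^{-\alpha}$.

The linear term in \eqref{eq:decomp} is $\sum_{i\in\calI'}\omega_i^\top(\widetilde R_i-\EE[\widetilde R_i|\calF])$. On $\calE$ we have $\QN|W_{M_*}(\cdot,X_i)|\le C/N$, so $|\omega_{ik}|\le CK^{-\nu(k)}/N$. By \eqref{eq:cov}, the linear term has variance at most $C/D+C/(KL)\le C/D$.

\paragraph{Step 2: variance of one correction.} Write
\[
\widehat\Delta^{(t)}_{M_t}(x)-\Delta^{(t)}_{M_t}(x)=\sum_{i\in\calI_t}W'_t(x,X_i)\xi_i,\qquad\xi_i=Z_i-b(X_i).
\]
By Lemma~\ref{lem:smooth}, $\sum_i|W_t'(x,X_i)W_t'(x',X_i)|\le CM_t/N$. This sum vanishes unless $x$ and $x'$ share a cube of level $M_t/2^d$.

By multilinearity, $U_{\bM}-\EE[U_{\bM}|\calF]=\sum_{S\ne\emptyset}U_{\bM,S}$, where the positions in $S$ carry noise and the others carry conditional means:
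\[
U_{\bM,S}=\sum_{(i_t)_{t\in S}}\sum_{\bk_S}\QN\Big[a_{\bk_S}\prod_{t\in S}W'_t(\cdot,X_{i_t})\Big]\prod_{t\in S}\xi_{i_t,k_t},\qquad
a_{\bk_S}=\sum_{\bk_{S^c}}\partial_{\bk}T(\widetilde b)\prod_{t\notin S}\Delta^{(t)}_{M_t,k_t}.
\]
The coefficients are $\calF$-measurable. By \eqref{eq:T} and \eqref{eq:pilot}, $\|a_{\bk_S}(x)\|\le CK^{-\nu(\bk_S)}\prod_{t\notin S}M_t^{-\alpha}$.

Given $\calF$, the terms with different tuples $(i_t)$ are uncorrelated. By \eqref{eq:cov}, $\operatorname{cov}(\xi_i)\preceq N\operatorname{diag}(1/n_k)$, and this ordering is preserved by tensor products. Therefore
\[
\EE[U_{\bM,S}^2|\calF]\le\sum_{\bk_S}\prod_{t\in S}\frac N{n_{k_t}}\iint|a_{\bk_S}(x)a_{\bk_S}(x')|\prod_{t\in S}\sum_{i\in\calI_t}|W'_t(x,X_i)W'_t(x',X_i)|\,d\QN(x)\,d\QN(x').
\]
The integrand is supported on a set of mass at most $C/\max_{t\in S}M_t$. Separating the tuples with $\nu(\bk_S)=0$ from the others and using \eqref{eq:T},
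\[
\sum_{\bk_S}K^{-2\nu(\bk_S)}\prod_{t\in S}n_{k_t}^{-1}\le CD^{-|S|}+CK^{-1}L^{-|S|}\le C/\Lambda_{|S|}.
\]
It follows that $\|U_{\bM,S}\|\le Cv_S\prod_{t\notin S}M_t^{-\alpha}$. By the definition of admissibility, every tuple, admissible or not, satisfies
\begin{equation}\label{eq:min}
\varepsilon_{\bM}\le C\sum_{S\ne\emptyset}\min\Big\{v_S,\prod_{t\in S}M_t^{-\alpha}\Big\}\prod_{t\notin S}M_t^{-\alpha}.
\end{equation}

\paragraph{Step 3: summation over levels.} Fix $S$ and put $u=|S|$. In the sum of \eqref{eq:min} over $\bM$, each position outside $S$ contributes a factor of at most $C\delta_0$. If $u=1$, then $v_S=D^{-1/2}$ and there is at least one such position. The total is then at most $C\delta_0D^{-1/2}\log D$.

If $u\ge2$, let $M=\max_{t\in S}M_t$ and write $M^u/\prod_{t\in S}M_t=R=2^{di}$. At most $(i+1)^u$ tuples $(M_t)_{t\in S}$ share a given pair $(M,i)$. The minimum in \eqref{eq:min} equals
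\[
\min\Big\{\big(M^{u-1}/(R\Lambda_u)\big)^{1/2},\ R^\alpha M^{-u\alpha}\Big\}.
\]
For fixed $R$, the first entry increases and the second decreases geometrically along the levels $M$. The sum over $M$ is thus at most a constant times their common value at $M^{2u\alpha+u-1}=R^{1+2\alpha}\Lambda_u$. That value is
\[
r_u\,R^{-\alpha/(2u\alpha+u-1)},\qquad r_u:=\Lambda_u^{-u\alpha/(2u\alpha+u-1)}.
\]
After multiplication by $(i+1)^u$, this is summable over $i$. We conclude that
\begin{equation}\label{eq:rem}
\|\mathrm{Rem}\|\le C\max_{2\le u\le J}r_u+CM_*^{-\alpha}+o(D^{-1/2}).
\end{equation}
Since $u^2\alpha/(2u\alpha+u-1)$ is increasing for $u\ge2$,
\[
r_u\le D^{-4\alpha/(4\alpha+1)}+(KL^u)^{-u\alpha/(2u\alpha+u-1)}\le r.
\]
Together with \eqref{eq:decomp}, this proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The term $j=1$ in \eqref{eq:Kstar} shows that $KL/D\to\infty$. Hence $K\to\infty$ and $N/D\to\infty$. The other terms give
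\[
(KL^u)^{-u\alpha/(2u\alpha+u-1)}\le(K/K^*)^{-\alpha/(2\alpha+1)}D^{-1/2}.
\]
By \eqref{eq:decomp} and \eqref{eq:rem}, $\widehat\phi-\phi$ is therefore the sum of the conditionally centered $\widehat\zeta_i$ over both halves, up to $o_p(D^{-1/2})$.

Define $R_i$ as $\widetilde R_i$, with $\sigma(\theta_k^*-\theta_l^*)$ in place of $\widetilde m_{kl}$. By \eqref{eq:proj}, $\EE[R_i|X_i]=0$. Let
\[
\chi=e_2/I_2-e_1/I_1,\qquad\zeta_i=w(X_i)\chi(X_i)^\top R_i/N.
\]
Unconditionally, the $\zeta_i$ are i.i.d.\ and centered, with $|\zeta_i|\le C/D$ and $D\sum_i\EE\zeta_i^2=V+O(1/K)$. Also $c\le V\le C$, because $\varsigma_{kl}\ge\sigma(-B)^2$, $c_0\le I_a\le 1/4$ and $1\le\EE w^2\le B^4$. Hence $\sqrt{D/V}\sum_i\zeta_i\to_d\mathrm N(0,1)$ and $D\sum_i\zeta_i^2-V\to_p0$. By conditional independence within each half, both claims follow once we show that, unconditionally,
\begin{equation}\label{eq:goal}
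D\sum_i\EE[(\widehat\zeta_i-\zeta_i)^2;\calE]\to0 .
\end{equation}

For $i\in\calI'$, write
\[
\widehat\zeta_i-\zeta_i=\{\omega_i/2-w(X_i)\chi(X_i)/N\}^\top\widetilde R_i+w(X_i)\chi(X_i)^\top(\widetilde R_i-R_i)/N .
\]
Proposition~\ref{prop:inverse} and \eqref{eq:pilot} give $\|\widetilde m_{kl}(x)-\sigma(\theta^*_k(x)-\theta_l^*(x))\|\le C\delta_0$. The second term thus contributes $O(\delta_0^2)$ to \eqref{eq:goal}. By \eqref{eq:cov}, the opponents' coordinates of the first term contribute $O(D/(KL))$. It remains to show that, for $a=1,2$, the variable $N\omega_{ia}/2-w(X_i)\chi_a(X_i)$, which is bounded on $\calE$, tends to zero in probability.

Row $a$ of $F'\nabla T=e_2-e_1$ gives $\partial_aT(b(x))=\chi_a(x)+O(1/K)$. By \eqref{eq:T}, \eqref{eq:pilot} and the smoothness of $b$, it follows that $\|\partial_aT(\widetilde b(x))-\chi_a(X_i)\|\to0$, uniformly for $x$ in the cube $\calC$ of level $M_*$ that contains $X_i$. Finally,
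\[
|\calI'|\,\QN W_{M_*}(\cdot,X_i)=\Big(M_*\int_{\calC}\psi\,d\QN\Big)^\top\widehat\Sigma^{-1}\psi(X_i).
\]
Condition on $X_i$ alone. Almost surely it is a Lebesgue point of $p$ and $q$, and $M_*/N\to0$. By Chebyshev's inequality, $\widehat\Sigma$ tends in probability to $p(X_i)$ times the identity, and the vector in parentheses tends to $q(X_i)(1,0,\dots,0)^\top$. The display therefore tends to $w(X_i)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a)]
Fix $x$, a length $j\le2\ell$ and levels $M_1,\dots,M_j\le M^\circ\le M_*$. Write $\widehat H^{(t)}_{M_t}(x)=H_t+\Xi_t$, where $H_t$ is the conditional mean. By Lemma~\ref{lem:smooth}, the entries of $H_t$ are at most $CM_t^{-\alpha}/K$ in absolute value. The $\Xi_t$ are independent. The matrix $\mathsf Z_i-I_K/(2K)$ has at most one nonzero entry, and the squared weights sum to at most $C\ell M_t/N$. So for fixed vectors $y$ and $v$,
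\begin{equation}\label{eq:Xi}
\EE(y^\top\Xi_tv)^2\le\frac{C\ell M_t}{N}\sum_{k\ne l}\frac{y_k^2v_l^2}{K^2\pi_{kl}}\le C\ell M_t\Big(\sum_k\frac{y_k^2}{n_k}\Big)\Big(\frac1K\sum_lv_l^2\Big).
\end{equation}

Let $v^{(t)}=(H_t+\Xi_t)\cdots(H_j+\Xi_j)\bOne$ and $v^{(j+1)}=\bOne$. Taking $y=e_k$ in \eqref{eq:Xi} and using $n_k\ge L_0$, backward induction gives $\max_k\EE(v^{(t)}_k)^2\le\prod_{u\ge t}C\ell M_u$. Now telescope:
\[
e_a^\top v^{(1)}-e_a^\top H_1\cdots H_j\bOne=\sum_{t=1}^j(y^{(t)})^\top\Xi_tv^{(t+1)},\qquad (y^{(t)})^\top=e_a^\top H_1\cdots H_{t-1}.
\]
For $t=1$, we have $\sum_k(y^{(t)}_k)^2/n_k=1/D$. For $t\ge2$, the entries of $y^{(t)}$ are at most $C^t/K$, so this sum is at most $C^{2t}/(KL)\le C^{2t}/D$. Every retained term of $\widehat c^{\,+}_{a,j}(x)$ therefore has standard deviation at most $(C\ell)^{\ell}(M^\circ/D)^{1/2}$.

For the bias, the sum of the means over all tuples of levels up to $M^\circ$ is
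\[
e_a^\top\EE\widehat\Pi^{(1)}_{M^\circ}(x)\cdots\EE\widehat\Pi^{(j)}_{M^\circ}(x)\bOne,
\]
which is within $C^\ell(M^\circ)^{-\alpha}$ of $c^+_{a,j}(\theta^*(x))$. Each omitted tuple has $\prod_tM_t>M^\circ$, so its mean is at most $C^\ell(M^\circ)^{-\alpha}$ in absolute value. There are at most $(C\log D)^{2\ell}$ tuples. The same argument applies to the transposes, and hence
\[
\Big\|\max_{\pm,a,\,j\le2\ell}\big|\widehat c^{\,\pm}_{a,j}(x)-c^\pm_{a,j}(\theta^*(x))\big|\Big\|\le(C\ell\log D)^{2\ell}D^{-\alpha/(2\alpha+1)}.
\]
By the definition of $\widehat\theta(x)$, Proposition~\ref{prop:chain} applies to $\widehat\theta(x)$ and $\theta^*(x)$ with $\epsilon$ equal to twice this maximum. Since $\ell\asymp\sqrt{\log D}$ and $\rho^{\ell^2}\le1/D$, the bound for $\widehat\theta_2(x)$ follows. Averaging over $\QN$ gives the bound for $\widehat\phi_{cond}$.
\end{proof}

\section{Proofs of the lower bounds}

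\subsection{Common construction}

\paragraph{Testing.} Consider two priors, indexed by $h\in\{0,1\}$, under which the means of $\phi$ differ by $\Delta$ and its standard deviations are at most $\Delta/12$. Suppose the two laws of the data are within total variation $1/4$. By Pinsker's inequality, a Kullback-Leibler divergence $\mathrm{KL}\le1/8$ suffices. Every test then has total error probability at least $3/4$, while $\phi$ is within $\Delta/4$ of its prior mean with probability at least $8/9$. Hence the minimax risk is at least $c\Delta$.

\paragraph{Matched moments.} For $j\ge2$, let $\mu_h$ be the law of $\mathrm{Bin}(j,1/2)/j$, conditioned on the binomial having parity $h$. The mean value theorem for finite differences gives, for smooth $f$ and some $\xi\in[0,1]$,
\begin{equation}\label{eq:match}
\Big|\int f\,d(\mu_1-\mu_0)\Big|=2^{1-j}j^{-j}|f^{(j)}(\xi)|.
\end{equation}
So the moments of order less than $j$ agree, and the $j$-th moments differ by some $\bar\mu\ne0$.

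\paragraph{Perturbations.} Write $\tau_{kl}=2m_{kl}-1$. With $t_k=\tanh(\theta_k/2)$, the BT model reads
\[
\tau_{kl}=\tau(t_k,t_l):=\frac{t_k-t_l}{1-t_kt_l}.
\]
The \emph{baseline} is the BT model with $p=q=1$, $t_1=\beta_1:=0$, $t_2=\beta_2:=1/2$ and $t_k=0$ for $k\ge3$. Its strengths have range $\log3<B$.

Fix a nonzero smooth $\varphi:[0,1]^d\to[0,1]$ supported in the interior of the left half of the unit cube. Given a level $M$, let $\delta=c_1M^{-\alpha}$, and let $z(x)$ be $\delta$ times a rescaled copy of $\varphi$ on each cube. Whenever $z$ is used below, the winning probabilities on each cube are smooth functions of $z(x)$ with bounded derivatives. For small $c_1$ they belong to $\mathcal H$. Assumption~\ref{as:main}(b) then holds by Proposition~\ref{prop:inverse} and the observation following \eqref{eq:multi}.

\paragraph{Clusters.} Some players are designated as \emph{hidden}. Under prior $h$, each hidden player $k$ receives an independent $U_{k\calC}\sim\mu_h$ on each cube $\calC$. Link two contests if they lie in the same cube and share a hidden player, and call the connected components \emph{clusters}. Given all contexts and pairs, distinct clusters are independent. The outcomes $y_i=\pm1$ of a cluster of $\ell$ contests have probability $2^{-\ell}\Gamma_h(\delta)$, where
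\[
\Gamma_h(\delta)=\EE_h\prod_{i=1}^\ell(1+y_i\tau_i).
\]
In each application, every $\tau_i$ is analytic in $\delta$ and bounded by $3/4$ on a fixed complex disc around zero.

\begin{lemma}\label{lem:cluster}
(a) If $\Gamma_1-\Gamma_0$ vanishes to order at least $u\le2j$ at $\delta=0$ for all outcomes, then the cluster contributes at most $C^\ell\delta^{2u}$ to $\mathrm{KL}$.

(b) Suppose each hidden player has expected degree at most $\bar n$, and consider a set of pairs with $n'$ expected contests in total. The expected number of clusters of size $\ell$ containing such a contest is at most $n'(C\bar n/M)^{\ell-1}$.
\end{lemma}

\begin{proof}
(a) We have $|\Gamma_h|\le2^\ell$ on the disc, and $\Gamma_h\ge4^{-\ell}$ for real $\delta$. The Schwarz lemma gives $|\Gamma_1-\Gamma_0|\le C2^\ell\delta^u$. Now bound the divergence by the chi-squared divergence.

(b) Choose the $\ell$ units, a root among them, and one of the $\ell^{\ell-2}$ spanning trees. The root has a pair in the given set with probability $n'/N$. Given its parent, each other unit is linked to it with probability at most $2\bar n/(MN)$. The expected count is thus at most $n'(\ell^{\ell-1}/\ell!)(2\bar n/M)^{\ell-1}$.
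\end{proof}

\paragraph{Additive perturbations.} For $u=(u_3,\dots,u_K)$, modify the baseline by setting $\tau_{kl}=u_k-u_l$ between opponents only. The projected strength of player 2 becomes
\[
f(u)=T\Big(b^0+\sum_{k\ge3}u_kv_k\Big),\qquad v_k=\frac{(K-2)e_k-\sum_{l\ge3}e_l}{2(K-1)},
\]
where $b^0$ is the baseline value of $b$. This is valid for $\max_k|u_k|\le u_0$, a small constant.

\begin{lemma}\label{lem:f}
We have $|\partial_{\bk}f|\le CK^{-\nu(\bk)}$. Uniformly for $|y|\le u_0$,
\[
f_K(y):=(K-2)\{f(y,0,\dots,0)-f(0)\}=f_\infty(y)+O(1/K),\qquad f_\infty(y)=\frac{2y}{1-y/2}-2y .
\]
Moreover, $f_K^{(j)}(0)\to2^{2-j}j!$ as $K\to\infty$, for each $j\ge2$.
\end{lemma}

\begin{proof}
Entrywise, $|v_k|\le e_k+\bOne/K$, so the first claim follows from \eqref{eq:T}.

Now perturb player 3 only. Shift the projected strengths $\theta$ so that players $4,\dots,K$, who are equal by symmetry, have strength zero. Let $\theta^0$ be the baseline strengths. By Proposition~\ref{prop:inverse}, $\theta_a=\theta_a^0+O(1/K)$ for $a=1,2$. Equation \eqref{eq:proj} for player 3 gives $\tanh(\theta_3/2)=y+O(1/K)$. For player $a$ it gives
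\[
(K-3)\{\sigma(\theta_a)-\sigma(\theta_a^0)\}+\sigma(\theta_a-\theta_3)-\sigma(\theta_a^0)=O(1/K).
\]
Hence
\[
K(\theta_a-\theta_a^0)=\frac{\{\beta_a-\tau(\beta_a,y)\}/2}{(1-\beta_a^2)/4}+O(1/K)=\frac{2y}{1-\beta_ay}+O(1/K).
\]
Subtracting the case $a=1$ from the case $a=2$ gives the second claim. By the first claim, each derivative of $f_K$ is bounded uniformly in $K$. The derivatives therefore converge to those of $f_\infty$, by the Arzel\`a-Ascoli theorem.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
Shifting the baseline strength of player 2 by $cD^{-1/2}$ gives $\calR(\calM)\ge cD^{-1/2}$. We may therefore assume that $D$, and hence $L$, is large. Below, $C_1$ is a large constant.

\paragraph{The term $D^{-4\alpha/(4\alpha+1)}$.} It matters only when $\alpha<1/4$. Take $j=2$, hide player 2, and set $t_2=\beta_2+z(x)U_{2\calC}$. Choose $M\asymp C_1D^{2/(4\alpha+1)}\ge C_1D$. Clusters of size one contribute nothing, and for the others $\Gamma_1-\Gamma_0$ vanishes to order 2. Lemma~\ref{lem:cluster} gives $\mathrm{KL}\le C\delta^4D^2/M\le1/8$.

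Here $\phi=\int2\operatorname{artanh}t_2(x)\,dx$ and $\operatorname{artanh}''(\beta_2)\ne0$. The prior means of $\phi$ thus differ by at least $c\delta^2\asymp D^{-4\alpha/(4\alpha+1)}$. Its prior variances are $O(\delta^2/M)=o(\delta^4)$, so the testing bound applies.

\paragraph{The terms $\epsilon_j=(KL^j)^{-j\alpha/(2j\alpha+j-1)}$.} For $j>J$, we have $\epsilon_j\le L^{-j\alpha/(2\alpha+1)}\le D^{-1/2}$. If $K$ is bounded, then $L\asymp D$ and $\epsilon_j\le CD^{-4\alpha/(4\alpha+1)}$. So assume that $2\le j\le J$, that $K$ is large, and that $\epsilon_j\ge D^{-1/2}$.

The number $\bar M=\epsilon_j^{-1/(j\alpha)}$ satisfies $\epsilon_j^2KL(L/\bar M)^{j-1}=1$. Since $\epsilon_j^2KL\ge1$, we have $\bar M\ge L$. Take $M\asymp C_1\bar M$, so that $\delta^j\asymp\epsilon_j$. Hide the opponents, and use the additive perturbation $u_k=z(x)U_{k\calC}$.

Contests involving player 1 or 2 carry no information and can be discarded. For a cluster of $\ell$ remaining contests, the product in $\Gamma_h$ is a polynomial of degree at most $\ell$ in the variables $\delta U_{k\calC}$. Hence $\Gamma_1-\Gamma_0$ is zero if $\ell<j$, and vanishes to order $j$ otherwise. By Lemma~\ref{lem:cluster},
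\[
\mathrm{KL}\le C\delta^{2j}KL\sum_{\ell\ge j}(CL/M)^{\ell-1}\le1/8 .
\]

Expand $f$ to order $j$. The only monomials whose means differ between the priors are the pure powers $u_k^j$. By Lemma~\ref{lem:f},
\[
\EE_1\phi-\EE_0\phi=\frac{f_K^{(j)}(0)}{j!}\,\bar\mu\,\delta^j\int\varphi^j+O(\delta^{j+1}),
\]
which has order $\epsilon_j$. Changing one $U_{k\calC}$ changes $\phi$ by at most $C\delta/(KM)$. By the Efron-Stein inequality, the prior variances are at most $C\delta^2/(KM)\le C\delta^2\epsilon_j^2=o(\epsilon_j^2)$. Thus $\calR(\calM)\ge c\epsilon_j$.

\paragraph{The term $N^{-\alpha-\eta}$.} Fix $j\ge2$ and take $M\asymp C_1N^{j/(j-1)}$. Independently on each cube, draw a fair sign $\varepsilon$, then $U\sim\mu_{(1+\varepsilon)/2}$, and put $Z=1/2+U$. Let $p=Z$ on the left half of the cube and $p=2-Z$ on the right half. Keep $q=1$. Set $t_2=(-1)^hz(x)\varepsilon/Z$ and all other $t_k=0$.

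Every cube has source mass $1/M$. Given the cube of each unit, the likelihood of the units in one cube is proportional to a product of factors of the form $Z$, $2-Z$ or $Z\pm(-1)^hz(X_i)\varepsilon$. With fewer than $j$ units, the part depending on $h$ is $\varepsilon$ times a polynomial in $Z$ of degree less than $j$, which has mean zero. The total variation is therefore at most the probability that some cube holds at least $j$ units. This is at most $M(N/M)^j\le1/4$.

The prior mean of $\phi$ is $(-1)^h2\delta\,\EE[\varepsilon/Z]\int\varphi+O(\delta^3)$, and $\EE[\varepsilon/Z]\ne0$ by \eqref{eq:match}. The prior variance is $O(\delta^2/M)$. Hence $\calR(\calM)\ge c_jN^{-\alpha j/(j-1)}$, and we take $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Fix a small $\eta>0$ and take $M\asymp\eta D^{1/(2j\alpha)}$, so that $\delta^j\asymp\eta^{-j\alpha}D^{-1/2}$. By assumption, $KL(L/M)^{j-1}=o(D)$. Since $KL\ge D$, this gives $L/M\to0$. Since $\alpha\ge1/2$, we also have $K\ge D/L\ge D/M\to\infty$ and
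\begin{equation}\label{eq:small}
\delta^2\le 1/M\le CL/M .
\end{equation}

We use the BT model with hidden opponents $t_k=z(x)U_{k\calC}$. These opponents are i.i.d.\ under each prior. For $a=1,2$, set $t_a=t_{a,h}(z(x))$, where $t_{a,h}(z)$ is the analytic solution $t$ near $\beta_a$ of
\[
\beta_a=\EE_h\tau(t,zU)=t-(1-t^2)\sum_{i\ge1}t^{i-1}z^i\,\EE_hU^i .
\]
Each player of interest then has the same winning probability against a random opponent under both priors. Comparing power series gives
\[
t_{a,1}(z)-t_{a,0}(z)=(1-\beta_a^2)\beta_a^{j-1}\bar\mu z^j+O(z^{j+1}).
\]
The estimand $\phi=2\int(\operatorname{artanh}t_2-\operatorname{artanh}t_1)$ is nonrandom under each prior. Its two values differ by $2^{2-j}\bar\mu\,\delta^j\int\varphi^j+O(\delta^{j+1})$.

The Taylor coefficients of $\Gamma_h$ of order less than $j$ involve only moments of order less than $j$. So $\Gamma_1-\Gamma_0$ vanishes to order $j$ for every cluster. We distinguish three kinds of clusters.

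\emph{Contests between players 1 and 2.} Each is a cluster by itself. Together they contribute at most $C\delta^{2j}D/K$ to $\mathrm{KL}$.

\emph{Other clusters involving player 1 or 2.} Those of size one contribute nothing, by the choice of $t_{a,h}$. By Lemma~\ref{lem:cluster}, the rest contribute at most $C\delta^{2j}DL/M$.

\emph{Clusters involving only opponents.} Expand $\tau(t_k,t_l)=(t_k-t_l)\sum_{i\ge0}(t_kt_l)^i$. In every monomial, the exponents of $t_k$ and $t_l$ differ by one. A monomial in the product over $\ell$ contests has different means under the two priors only if some $t_k$ has exponent at least $j$. The exponents of the other players then sum to at least $j-\ell$. Hence $\Gamma_1-\Gamma_0$ vanishes to order $j+(j-\ell)_+$. By Lemma~\ref{lem:cluster} and \eqref{eq:small}, these clusters contribute at most
\[
C\delta^{2j}KL\sum_{\ell\ge1}(CL/M)^{\ell-1}\delta^{2(j-\ell)_+}\le C\delta^{2j}KL(L/M)^{j-1}.
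\]

For fixed $\eta$, we have $\delta^{2j}=O(1/D)$, so all three contributions tend to zero. Thus $\liminf\sqrt D\,\calR(\MBT)\ge c\eta^{-j\alpha}$, and we let $\eta\to0$.

Finally, suppose $D\le L^\kappa$ and $K/K^*\to0$. The terms with $j>J$ in \eqref{eq:Kstar} are at most 1, and the term $j=1$ is at most $K$. Every subsequence therefore has a further subsequence along which the hypothesis holds for a fixed $j\in\{2,\dots,J\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(b)]
Let $j\ge2$ be the smallest integer with $KL^j/j!\le1/4$. Since $L=o(\log K)$ and $j!\ge(j/e)^j$, we have $j=o(\log K)$. Constants in this proof do not depend on $j$. Use the additive perturbation with $u_k=u_0\xi_kU_k$, constant in $x$, where the $U_k\sim\mu_h$ and $\xi_k\sim\mathrm{Bernoulli}(\varepsilon)$ are independent.

Given the pairs, the likelihood is a polynomial in each $u_k$, of degree at most the number of contests between $k$ and other opponents. With probability at least $1-KL^j/j!\ge3/4$, all these degrees are less than $j$, and then the two mixture likelihoods coincide. The total variation is thus at most $1/4$.

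On $[0,u_0]$ we have $f_\infty^{(j)}\ge2^{2-j}j!$. By \eqref{eq:match},
\[
\Delta_0:=|\EE_1f_\infty(u_0U)-\EE_0f_\infty(u_0U)|\ge\{u_0/(4e)\}^j=K^{-o(1)}.
\]
Lemma~\ref{lem:f} gives $|\partial_k\partial_lf|\le C/K^2$ for $k\ne l$, and hence
\[
f(u)-f(0)=\frac1{K-2}\sum_{k\ge3}f_\infty(u_k)+O\Big(\frac1K\Big)+O\Big(\Big\{\frac1K\sum_k|u_k|\Big\}^2\Big).
\]
The prior means of $\phi$ therefore differ by $\varepsilon\Delta_0+O(\varepsilon^2+1/K)$. The prior variances are $O(1/K)$ by the Efron-Stein inequality. Taking $\varepsilon$ to be a small constant multiple of $\Delta_0$ gives $\calR(\calM)\ge c\Delta_0^2\ge K^{-o(1)}$.
\end{proof}

\end{document}
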